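# When Adversarial Training Finds the Optimal Fair Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial penalties are widely used to make a score independent of a sensitive attribute. Their objective is nonconvex, so error bounds for its minimizers say little about what training returns. This work analyzes training with the resampling penalty of Sohn, Song and Lin (2024), for squared loss and statistical parity. A deterministic score starts at a constant and follows gradient descent in function space. The critic is bounded, is optimal or nearly so, and sees the score through Gaussian noise of variance $\sigma^2$. We assume that the attribute depends on the features through a complete statistic, unknown to the algorithm, given which the regression function has a density of finite entropy. We also require either stable completeness with a bounded regression function and density, or a log-concave density. For every penalty weight $\lambda>0$, the penalized risk then falls exponentially fast to at most the risk of the best exactly fair score, up to an error that vanishes with $\sigma$. As training time and $\lambda$ grow with $\lambda\sigma^2\to0$, the trained score converges to that score. In the stable case, polynomially many inexact steps suffice. The starting point matters: in a model that satisfies all the assumptions, training started at the unconstrained optimum stays unfair forever.

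## 1 INTRODUCTION

Adversarial training is one of the most flexible ways to impose fairness on a predictor (Edwards and Storkey, 2016; Zhang et al., 2018). A critic looks for dependence between the score and the sensitive attribute, and the score is updated to defeat it. Sohn et al. (2024) gave a version that accepts discrete, continuous and mixed attributes. Their critic distinguishes observed pairs of score and attribute from pairs in which the attribute has been resampled.

Whether such training finds a good fair score has remained unclear. Sohn et al. (2024) bound the error of an exact empirical minimizer and identify the instability of the game as a remaining difficulty. Zhang et al. (2018) assume both concavity and convergence, and ask how convergence can be ensured. The difficulty persists with unlimited data and a perfect critic, because the penalty is a nonconvex function of a real-valued score.

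We write $X$ for the features, $A$ for the sensitive attribute and $Y$ for the response. The first two take values in standard Borel spaces, and $EY^2<\infty$. We center $Y$, so that the best constant score is $0$, and put $m=E[Y\mid X]$. Scores are elements of $L^2(P_X)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. A score is *fair* if it is independent of $A$. The risk is $R(h)=\frac12E(Y-h(X))^2$, and $\operatorname{Ent}$ denotes differential entropy.

We study function-space gradient descent from the constant score, against bounded critics that see a slightly noisy score. Our contributions are as follows.

- First, under either of two assumptions, the penalized risk of the trained score becomes at most the risk of the optimal fair score, up to an error that vanishes with the noise. This holds at every penalty weight (Theorems 1 and 2). The trained score converges to the optimal fair score when the weight grows and the noise vanishes fast enough (Corollary 1). Assumption 1 covers attributes of any type that are determined by the features, under boundedness conditions. Assumption 2 covers continuous attributes that the features predict only with noise, under log-concavity.
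- Second, under Assumption 1, the guarantee survives discrete steps, approximate critics and approximate gradients. The number of steps and the required precision are polynomial, with no explicit dependence on the dimension of $A$ or the number of groups (Theorem 3).
- Third, these results do not come from a benign landscape. Under both assumptions, training can remain trapped when it starts from the unconstrained optimum (Proposition 4).

## 2 RELATED WORKS

**Guarantees for fair training.** Table 1 summarizes the closest results. Global guarantees have relied on randomized predictors, for which the constraints are linear (Agarwal et al., 2019; Chzhen et al., 2024), or on closed-form solutions (Sadeghi et al., 2019). We know of no earlier proof that gradient training of a deterministic nonparametric score, under a penalty for full independence, reaches the optimal fair regression function.

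*Table 1: What is proved about in-processing methods.*

| Work | Score | Guarantee |
|---|---|---|
| Zhang et al. (2018) | deterministic | fair limit, assuming concavity and convergence |
| Agarwal et al. (2019) | randomized | optimality, given an optimization oracle |
| Sadeghi et al. (2019) | linear or kernel | optimality against a least-squares adversary |
| Baharlouei et al. (2020); Lowy et al. (2022) | parametric | stationarity |
| Sohn et al. (2024) | neural network | error of an exact empirical minimizer |
| This work | deterministic, nonparametric | risk of the optimal fair score, under Assumption 1 or 2 |

**The optimal fair score.** When a discrete attribute is available at prediction time, the optimal fair regression function is given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Divol and Gaucher (2024) treat an unavailable binary attribute. Proposition 2 below combines the barycenter formula with the argument of Basu (1955). We use it only to identify the target.

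**Tools.** Adding noise to a critic's input is due to Sønderby et al. (2017) and Arjovsky and Bottou (2017), who also describe the vanishing gradients behind Proposition 4. Our discrete scheme is functional gradient descent (Friedman, 2001), which Grari et al. (2019) applied to adversarial fairness. Differentiating an entropy along the gradient flow of another functional appears in Matthes et al. (2009) and Banerjee et al. (2025). We also use an entropy comparison in the convex order from Yu (2008).

## 3 METHODOLOGY

### 3.1 Penalty with Resampled $A$

Fix $\nu\in(0,1/4]$ and $\sigma\in(0,1]$. A *critic* is a measurable function $D(s,a)$ with values in $[\nu,1-\nu]$. Let $A'$ have the law of $A$ and let $G\sim N(0,1)$, with $A'$, $G$ and $(X,A,Y)$ independent. Define

$$u_D(s,x)=E\big[\log D(s+\sigma G,A)+\log\{1-D(s+\sigma G,A')\}\,\big|\,X=x\big]+2\log2 .$$

The penalty and the penalized risk are

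$$R_F(h;D)=E\,u_D(h(X),X),\qquad R_F(h)=\sup_DR_F(h;D),\qquad F(h)=R(h)+\lambda R_F(h).$$

This is the penalty of Sohn et al. (2024), shifted by a constant and with noise added to the critic's input. Their theory also assumes that critics are bounded away from $0$ and $1$. The score itself contains no noise.

Primes on $u_D$ denote derivatives in $s$, and $u_D'(h)$ is the function $x\mapsto u_D'(h(x),x)$. Let $p(s,a)$ be the density of $h(X)+\sigma G$ given $A=a$, and let $q(s)$ be its marginal density. We write $\iint$ for integration against $ds\,P_A(da)$.

**Proposition 1.** *The supremum is attained at $D_h=p/(p+q)$, clipped to $[\nu,1-\nu]$. Moreover:*

1. *$R_F$ is differentiable, and its gradient $\nabla R_F(h)=u'_{D_h}(h)$ is Lipschitz in $h$.*
2. *$J(h):=-E\,u''_{D_h}(h)\ge0$.*
3. *$\langle h,\nabla R_F(h)\rangle=\sigma^2J(h)$, and $|\langle\xi(h),\nabla R_F(h)\rangle|\le\sigma\operatorname{Lip}(\xi)\sqrt{2J(h)}$ for every Lipschitz $\xi$.*
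4. *$R_F(h)=0$ if $h$ is fair, and always $\iint|p-q|\le\sqrt{8R_F(h)}$.*

The proof is in Supplementary A.1. Parts 2 and 3 hold because the observed pair and the resampled pair carry the same score. Part 2 says that the penalty is concave, on average, in each individual's score. Part 3 says that it barely resists a common relabeling of all scores.

### 3.2 Training

Idealized training is the gradient flow

$$\partial_th_t=m-h_t-\lambda\nabla R_F(h_t),\qquad h_0=0. \tag{1}$$

By Proposition 1 and the Picard–Lindelöf theorem, it has a unique solution for all $t\ge0$.

The inexact version has a step size $\alpha$ and a tolerance $\delta$. It starts from any $\hat h_0$ with $\|\hat h_0\|\le\delta$ and repeats three operations.

1. Choose a critic $D_i$ with $R_F(\hat h_i;D_i)\ge R_F(\hat h_i)-\delta$.
2. Choose $g_i$ with $\|g_i-(\hat h_i-m+\lambda u'_{D_i}(\hat h_i))\|\le\delta$.
3. Set $\hat h_{i+1}=\hat h_i-\alpha g_i$.

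The first operation is a logistic classification. The second is a regression on $X$ of the observable variable

$$\hat h_i(X)-Y+\frac{\lambda G}{\sigma}\Big[\log D_i(\hat h_i(X)+\sigma G,A)+\log\{1-D_i(\hat h_i(X)+\sigma G,A')\}\Big].$$

### 3.3 The Optimal Fair Score

**Definition 1 (Proxy).** A statistic $Z=Z(X)$, with values in a standard Borel space, is a *proxy* if $A\perp X\mid Z$. It is *complete* if every bounded $g(Z)$ with constant $E[g(Z)\mid A]$ is itself constant. It is *$\kappa$-stable* if, for every bounded $g$,

$$E|g(Z)-Eg(Z)|\le\kappa\,E\big|E[g(Z)\mid A]-Eg(Z)\big|.$$

A stable proxy is complete. The proxy is used only in the analysis.

Throughout, $Z$ is a proxy given which $m$ has a density $\mu_Z$, and $\operatorname{Ent}(m\mid Z)$ is finite. Let $Q_z$ be the conditional quantile function of $m$, and let $W$ be its conditional rank. Then $m=Q_Z(W)$, and $W$ is uniform and independent of $Z$. Put

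$$\bar Q(w)=E\,Q_Z(w),\qquad h^*=\bar Q(W).$$

**Proposition 2.** *The score $h^*$ is fair, and $R(h^*)=R(0)-\frac12\|h^*\|^2$. If $Z$ is complete, $h^*$ is the unique minimizer of $R$ among all fair scores, including randomized ones.*

The proof is in Supplementary A.2.

## 4 THEORY

We work under one of two assumptions. Section 5 gives examples.

**Assumption 1.** The proxy is $\kappa$-stable, $|m|\le1$, and $\mu_Z\le L$.

**Assumption 2.** The proxy is complete, and $\mu_Z$ is almost surely log-concave.

Fix any $\lambda_0>0$ and let $\lambda\ge\lambda_0$.

**Theorem 1 (Stable Proxy).** *Under Assumption 1, there is $C=C(\nu,\lambda_0,\kappa,L)$ such that the flow (1) satisfies, for all $t\ge0$,*

$$R(h_t)+\lambda R_F(h_t)\le R(h^*)+\tfrac12e^{-t}\|h^*\|^2+C(\lambda\sigma^2)^{1/25}.$$

**Theorem 2 (Log-Concave Model).** *Under Assumption 2, there is a function $\omega$, depending on the distribution, $\nu$ and $\lambda_0$, with $\omega(x)\to0$ as $x\to0$, such that for all $t\ge0$,*

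$$R(h_t)+\lambda R_F(h_t)\le R(h^*)+\tfrac12e^{-t}\|h^*\|^2+\omega(\lambda\sigma^2).$$

Both bounds hold for every late iterate. Theorem 2 needs no quantitative form of completeness, so recovering $Z$ from $A$ may be severely ill-posed.

**Corollary 1 (Loss of Utility and Convergence).** *Suppose Assumption 1 or 2 holds. Let $\Delta=R(h^*)-R(m)$ be the price of exact fairness, and let $r$ be the sum of the last two terms in the corresponding theorem. Then*

$$R(h_t)-R(m)\le\Delta+r,\qquad R_F(h_t)\le(\Delta+r)/\lambda .$$

*If $t\to\infty$, $\lambda\to\infty$ and $\lambda\sigma^2\to0$, then $\|h_t-h^*\|\to0$.*

Thus training loses essentially no more utility than exact fairness requires.

**Theorem 3 (Inexact Training).** *Suppose Assumption 1 holds and $\eta=(\lambda\sigma^2)^{1/25}\le1/2$. There is $C=C(\nu,\lambda_0,\kappa,L)$ with the following property. If $M=C\lambda/(\sigma^2\eta)$ and $\alpha,\delta\le M^{-32}$, then every run of the scheme in Section 3.2 satisfies*

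$$R(\hat h_n)+\lambda R_F(\hat h_n)\le R(h^*)+\tfrac12e^{-n\alpha}\|h^*\|^2+C\eta\qquad\text{whenever }n\alpha\le1/\eta.$$

Given a target $\eta$, take $\lambda=1/\eta$, $\sigma=\eta^{13}$ and $\alpha=\delta=M^{-32}$. After $\lceil\alpha^{-1}\log(1/\eta)\rceil$ steps, the risk is at most $R(h^*)+O(\eta)$ and the penalty is $O(\eta)$. The number of steps is polynomial in $1/\eta$. We have not tried to improve the exponents.

The proofs are in Supplementary B and have three parts.

1. Individuals with the same proxy value move in the same potential, so the flow preserves their order. By part 2 of Proposition 1, it also cannot compress them on average.
2. Early in training the score has size $t$, and the effective penalty weight is $\lambda/t$. If $\sigma$ is small, the rescaled score is therefore almost fair and almost calibrated. Together with the first part, this forces it to be almost as dispersed as $h^*$.
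3. A rescaled energy is almost monotone. It carries this early gain to all later times.

The first part alone gives a weaker bound under fewer conditions.

**Proposition 3.** *Let $N=e^{2\operatorname{Ent}(m\mid Z)}/(2\pi e)$. For any proxy as in Section 3.3 and all $\lambda,\sigma,t$, the flow (1) satisfies $F(h_t)\le R(0)-\frac12(1-e^{-2t})N$.*

## 5 EXAMPLES

**Attributes determined by the features.** If $A$ is a function of $X$, then $Z=A$ is $1$-stable, whatever the type or dimension of $A$. Assumption 1 then asks only that $|m|\le1$ and that $m$ have a bounded density given $A$. A finite-valued proxy is also stable if the laws $P(A\mid Z=z)$ are linearly independent.

**Noisy continuous and mixed attributes.** Let $A=(A_1,\,f(X)+V)$. Here $A_1$ is a function of $X$, $f$ is any map into $\mathbb R^l$, and $V$ is independent of $X$ with a nowhere vanishing characteristic function. Then $Z=(A_1,f(X))$ is a proxy. If $E[g(Z)\mid A]=0$, then $E[g(Z)\chi(A_1)e^{i\langle w,f(X)\rangle}]=0$ for all bounded $\chi$ and all $w$, so $Z$ is complete.

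Assumption 2 holds, for instance, if $m=a(Z)+s(Z)U$, where $s>0$, $E|\log s(Z)|<\infty$, and $U$ is centered, log-concave and independent of $Z$. In that case $h^*=E[s(Z)]\,U$. If $U$ is Gaussian and $s$ is constant, then $N=\|h^*\|^2$. Proposition 3 then gives $F(h_t)\le R(h^*)+\frac12e^{-2t}\|h^*\|^2$ with no error term.

**A trap.** Let $A$ be uniform on $\{-1,1\}$, and let $U$ be independent of $A$ and uniform on $[-\frac1{20},\frac1{20}]$. Put $X=(A,U)$ and $Y=A/2+U$. Both assumptions hold with $Z=A$, and $h^*=U$.

**Proposition 4.** *In this model, for each $\lambda>0$ and all sufficiently small $\sigma$, the gradient flow of $F$ started at $m$ satisfies $R_F(h_t)\ge1/9$ for all $t$.*

The proof is in Supplementary C. By Corollary 1, the same dynamics started at $0$ approach $U$.

## 6 CONCLUSION

Under Assumption 1 or 2, function-space adversarial training from a constant competes with the optimal fair regression function, although its objective can trap other starting points.

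The results have limits. They concern squared loss and independence, and do not cover separation. They require a nearly optimal critic and nearly exact functional gradients. They therefore do not cover an arbitrary fixed network, and they do not bound the sample size needed by the two subroutines. At finite $\lambda$ we prove competitiveness with $h^*$, and not convergence to a minimizer of $F$. We do not know whether log-concavity can be removed from Theorem 2.

---

# Supplementary Materials

## A DETAILS OF SECTION 3

### A.1 Proof of Proposition 1

Here $C$ depends only on $\nu$. We have $R_F(h;D)=\iint\{p\log D+q\log(1-D)\}+2\log2$. The second derivative of the integrand in $D$ is at most $-(p+q)$. Hence $D_h$ is the maximizer, and

$$\delta:=R_F(h)-R_F(h;D)\ge\tfrac12\iint(p+q)(D-D_h)^2 .$$

Let $\mathrm{He}_i$ be the $i$th Hermite polynomial. Differentiating the Gaussian density gives

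$$u_D^{(i)}(s,x)=\sigma^{-i}E\big[\mathrm{He}_i(G)\big(\log D(s+\sigma G,A)+\log\{1-D(s+\sigma G,A')\}\big)\mid X=x\big]. \tag{2}$$

The logarithm is $1/\nu$-Lipschitz on $[\nu,1]$. By Cauchy–Schwarz, for $i=1,2,3$,

$$|u_D^{(i)}|\le C\sigma^{-i},\qquad\|u_D^{(i)}(h)-u_{D_h}^{(i)}(h)\|\le C\sigma^{-i}\sqrt\delta. \tag{3}$$

**Part 1.** Take $D=D_f$ for another score $f$, and let $\psi=R_F(\cdot\,;D_h)-R_F(\cdot\,;D_f)$. Then $\psi(h)=\delta$ and $\psi(f)\le0$. Taylor's formula and (3) give

$$\delta\le\psi(h)-\psi(f)\le C\sigma^{-1}\sqrt\delta\,\|h-f\|+C\sigma^{-2}\|h-f\|^2 .$$

So $\sqrt\delta\le C\|h-f\|/\sigma$. By (3) again, $\|u'_{D_h}(h)-u'_{D_f}(f)\|\le C\sigma^{-2}\|h-f\|$. Finally,

$$R_F(f)\ge R_F(f;D_h)\ge R_F(h)+\langle u'_{D_h}(h),f-h\rangle-C\sigma^{-2}\|f-h\|^2 .$$

This inequality and its counterpart with $f$ and $h$ exchanged prove differentiability.

**Part 2.** Put $\tilde S=h(X)+\sigma G$, $c_1=\log D_h$ and $c_0=\log(1-D_h)$. Both $c_1$ and $c_0$ are bounded and locally Lipschitz in $s$. We have

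$$E[G\mid\tilde S,A]=-\sigma p'/p,\qquad E[G\mid\tilde S,A']=-\sigma q'/q. \tag{4}$$

In particular, $\iint p'^2/p$ and $\iint q'^2/q$ are finite.

Let $\Omega=\{\nu<p/(p+q)<1-\nu\}$ and $d=p'/p-q'/q$. On $\Omega$ we have $c_1'=(1-D_h)d$ and $c_0'=-D_hd$. Off $\Omega$ both derivatives vanish almost everywhere. Since $p(1-D_h)=qD_h=pq/(p+q)$ on $\Omega$,

$$pc_1'+qc_0'=0,\qquad p'c_1'+q'c_0'=p(c_1')^2+q(c_0')^2=\frac{pq}{p+q}\,d^2\,1_\Omega. \tag{5}$$

Integration by parts now gives

$$J(h)=-\iint(p''c_1+q''c_0)=\iint_\Omega\frac{pq}{p+q}\,d^2\in[0,\infty).$$

**Part 3.** Let $V=c_1'(\tilde S,A)+c_0'(\tilde S,A')$. By (5), $EV^2\le2J(h)$, and $E[\xi(\tilde S)V]=0$ for Lipschitz $\xi$. Gaussian integration by parts in (2) gives $E[V\mid X]=\nabla R_F(h)$. Therefore

$$\langle\xi(h),\nabla R_F(h)\rangle=E[\{\xi(h)-\xi(\tilde S)\}V].$$

Cauchy–Schwarz gives the inequality. When $\xi$ is the identity, the right side is $-\sigma E[GV]$, which equals $\sigma^2J(h)$ by (4) and (5).

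**Part 4.** A fair score has $p=q$, so $R_F(h)=0$. In general, let $v=\iint|p-q|\le2$ and take $D=\frac12\{1+\frac v4\operatorname{sign}(p-q)\}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $R_F(h)\ge v^2/4-v^2/8$. ∎

Part 4 implies that, for bounded Lipschitz $\xi$ and measurable $\chi$ with $|\chi|\le1$,

$$|\operatorname{Cov}(\xi(h),\chi(A))|\le\|\xi\|_\infty\sqrt{8R_F(h)}+2\sigma\operatorname{Lip}(\xi). \tag{6}$$

### A.2 Proof of Proposition 2

Since $W\perp Z$ and $W\perp A\mid Z$, the score $h^*$ is fair. Also $h^*=E[m\mid W]$. Hence $\langle m,h^*\rangle=\|h^*\|^2$, which gives the risk formula.

Let $S$ be a fair square-integrable score, possibly using independent randomness. For bounded $\xi$, put $g(Z)=E[\xi(S)\mid Z]$. Then $E[g(Z)\mid A]=E[\xi(S)\mid A]$ is constant, so completeness gives $S\perp Z$.

Let $Q_S$ be the quantile function of $S$. On the line, the monotone coupling is the unique optimal coupling for quadratic cost (Santambrogio, 2015, Theorem 2.9). Thus $E[Sm\mid Z]\le\int_0^1Q_SQ_Z$, with equality only if $S=Q_S(W)$. For every square-integrable $S\perp Z$, it follows that

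$$E(S-m)^2\ge\|h^*-m\|^2+\int_0^1(Q_S-\bar Q)^2. \tag{7}$$

Moreover, $E(S-m)^2=\|h^*-m\|^2$ forces $S=h^*$. ∎

We will also need a limiting form of this argument.

**Lemma 1.** *Let $Z$ be complete, and let $(f_n)$ be bounded in $L^2$. Suppose $\operatorname{Cov}(\xi(f_n),\chi(A))\to0$ for all bounded Lipschitz $\xi$ and bounded $\chi$. Along a subsequence, there is a randomized score $S\perp Z$ such that*

$$E[\xi(f_n)g(X)]\to E[\xi(S)g(X)]$$

*for all bounded continuous $\xi$ and integrable $g$. Also $\langle f_n,m\rangle\to E[Sm]$ and $\liminf\|f_n\|^2\ge ES^2$.*

*Proof.* Give the feature space a Polish topology. The laws of $(f_n,X)$ are tight, so let $(S,X)$ be a subsequential limit. The law of $X$ is fixed, so convergence extends from bounded continuous $g$ to integrable $g$. Taking $g=E[\chi(A)\mid Z]$ shows that $E[\xi(S)\mid Z]$ has constant conditional mean given $A$. Completeness gives $S\perp Z$. The last two claims follow by truncation. ∎

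## B DETAILS OF SECTION 4

### B.1 Estimates along the flow

We treat exact and approximate critics together. Since $Z$ is a proxy, $u_D(s,x)$ depends on $x$ only through $z=Z(x)$. Let $(D_t)_{0\le t\le T}$ be jointly measurable critics, with $T\ge1$, and write $u_t=u_{D_t}$. By (3), for each $(y,z)$ the scalar equation

$$\partial_tH_t=y-H_t-\lambda u_t'(H_t,z),\qquad H_0=0, \tag{8}$$

has a unique solution $H_t(y,z)$, and this solution is continuously differentiable in $y$. Put

$$h_t=H_t(m,Z),\qquad\Phi_t=\lambda u_t'(h_t,Z),\qquad v_t=\partial_th_t=m-h_t-\Phi_t .$$

For $\varepsilon\in[0,1/2]$, we call $(h_t)$ an *$\varepsilon$-flow* if, for all $t\le T$,

$$\|\Phi_t-\lambda\nabla R_F(h_t)\|\le\varepsilon,\qquad|\lambda Eu_t''(h_t,Z)+\lambda J(h_t)|\le\varepsilon .$$

A jointly measurable version of (1) is a $0$-flow, with $D_t=D_{h_t}$.

We rescale the score and time by

$$\theta=1-e^{-t},\qquad k=h_t/\theta,\qquad\tau=\log(e^t-1).$$

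Then $dt=\theta\,d\tau$, $\partial_\tau\theta=\theta(1-\theta)$ and $\partial_\tau k=m-k-\Phi$. For $t\le1$ we have $\theta/t\ge1-t/2\ge1/2$.

Differentiating (8) in $y$ and solving the resulting linear equation gives

$$b:=\frac{\partial_yH_t(m,Z)}{\theta}=\frac1\theta\int_0^t\exp\Big(-\int_r^t\{1+\lambda u_s''(h_s,Z)\}\,ds\Big)dr .$$

Thus $H_t$ is strictly increasing in $y$, and $|\log b|\le C\lambda t/\sigma^2$. The conditional density $\rho$ of $k$ given $Z$ satisfies

$$\rho(k\mid Z)=\mu_Z(m)/b. \tag{9}$$

Define

$$B=E[1/b],\qquad\Lambda=E\log b,\qquad j=\lambda\theta J(h_t),\qquad\mathcal E=\tfrac12\|k\|^2-\langle k,m\rangle+\frac\lambda\theta R_F(h_t).$$

Direct substitution shows that

$$F(h_t)-R(0)=\theta\,\mathcal E-\tfrac12\theta(1-\theta)\|k\|^2. \tag{10}$$

Put $\bar m=\|m\|+\varepsilon$ and $K=2+\log(\bar m/\sqrt N)$, with $N$ as in Proposition 3.

**Lemma 2.** *Every $\varepsilon$-flow has the following properties.*

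(a) *$\|k\|\le\bar m$.*

(b) *$F(h_t)+(1-\varepsilon)\int_0^t\|v\|^2\le R(0)+\varepsilon t$. Consequently, $\lambda R_F(h_t)+\frac12\int_0^t\|v\|^2\le(\bar m^2+\varepsilon)t$.*

(c) *$\Lambda\ge-\varepsilon$ and $\|k\|\ge e^{-\varepsilon}\sqrt N$. For every $\tau$-interval $I$,*

$$\int_I(B+j)\,d\tau\le(1+\varepsilon)|I|+K-2+\varepsilon .$$

*In particular, the integral is at most $K$ if $|I|\le1$.*

(d) *For $\tau_0<\tau_1$, with $\theta_0=\theta(\tau_0)$,*

$$\mathcal E(\tau_1)-\mathcal E(\tau_0)\le\int_{\tau_0}^{\tau_1}\big(\varepsilon\|\partial_\tau k\|-\|\partial_\tau k\|^2\big)d\tau+\frac{2K\sigma^2}{\theta_0^2}.$$

(e) *For Lipschitz $\xi$, $\;|\langle\xi(k),\Phi\rangle|\le\varepsilon\|\xi(k)\|+\operatorname{Lip}(\xi)\,\sigma\sqrt{2\lambda j}\,\theta^{-3/2}$.*

*Proof.* All derivatives below are taken almost everywhere.

(a) Proposition 1 gives $\langle h_t,\Phi_t\rangle\ge-\varepsilon\|h_t\|$. Hence $\partial_t\|h_t\|\le\bar m-\|h_t\|$.

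(b) We have $\partial_tF(h_t)\le-\|v\|^2+\varepsilon\|v\|\le-(1-\varepsilon)\|v\|^2+\varepsilon$, and $F(0)=R(0)$. For the second claim, (a) gives $R(h_t)\ge R(0)-\langle h_t,m\rangle\ge R(0)-t\bar m^2$.

(c) The formula for $b$ gives $\partial_\tau\log b=1/b-1-\lambda\theta u_t''(h_t,Z)$. Taking expectations,

$$\partial_\tau\Lambda\ge B+j-1-\varepsilon. \tag{11}$$

Here $j\ge0$, and $B\ge e^{-\Lambda}$ by Jensen's inequality. So $\Lambda$ increases whenever it is below $-\varepsilon$. Since $\Lambda\to0$ as $t\to0$, we conclude that $\Lambda\ge-\varepsilon$.

By (9) and the Gaussian entropy bound,

$$\operatorname{Ent}(m\mid Z)+\Lambda=\operatorname{Ent}(k\mid Z)\le\tfrac12\log(2\pi e\|k\|^2).$$

Hence $\|k\|\ge e^{\Lambda}\sqrt N$ and $\Lambda\le K-2$. Integrating (11) proves the remaining claim.

(d) By the chain rule and Proposition 1,

$$\partial_\tau\mathcal E=\langle k-m+\lambda\nabla R_F(h_t),\partial_\tau k\rangle+\frac{\lambda(1-\theta)}{\theta}\{\sigma^2J(h_t)-R_F(h_t)\}.$$

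The first term is at most $\varepsilon\|\partial_\tau k\|-\|\partial_\tau k\|^2$. The second is at most $\sigma^2j(1-\theta)/\theta^2$. On $[\tau_0+i,\tau_0+i+1]$ we have $(1-\theta)/\theta^2=e^{-\tau}/\theta\le e^{-i}/\theta_0^2$. Apply (c) on each of these intervals and sum over $i$.

(e) Apply part 3 of Proposition 1 to $s\mapsto\xi(s/\theta)$. ∎

**Proof of Proposition 3.** Let $r_t=\|h_t\|$. By (c), $r_t\ge(1-e^{-t})\sqrt N$. Integration by parts gives

$$\int_0^t\dot r_se^{-s}ds=r_te^{-t}+\int_0^tr_se^{-s}ds\ge\tfrac12(1-e^{-2t})\sqrt N .$$

Now use (b) and $\|v_s\|^2\ge\dot r_s^2\ge2\sqrt N\,\dot r_se^{-s}-Ne^{-2s}$. ∎

### B.2 From one early time to all times

**Lemma 3.** *For every $\varepsilon$-flow, every $t_0\in(0,1]$ and every $t\le T$,*

$$F(h_t)\le R(0)-\tfrac12(1-e^{-t})\|k_{t_0}\|^2+(\varepsilon+t_0)\bar m^2+2\varepsilon+\frac{8K\sigma^2}{t_0^2}+\frac{\varepsilon^2t}{t_0}.$$

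*Proof.* For $t\le t_0$, this follows from $F(h_t)\le R(0)+\varepsilon$ and $1-e^{-t}\le t_0$.

For larger $t$, Cauchy–Schwarz gives $\int_0^{t_0}\|v\|^2\ge\theta_0^2\|k_{t_0}\|^2/t_0$. By (10) and Lemma 2(b),

$$\mathcal E(t_0)\le-(1-\varepsilon)\frac{\theta_0}{t_0}\|k_{t_0}\|^2+\frac{\varepsilon t_0}{\theta_0}+\tfrac12\|k_{t_0}\|^2\le-\tfrac12\|k_{t_0}\|^2+(\varepsilon+t_0)\bar m^2+2\varepsilon .$$

The integrand in Lemma 2(d) is at most $\varepsilon^2/4$, and $\tau-\tau_0\le2t/t_0$. Hence

$$\mathcal E(t)\le\mathcal E(t_0)+8K\sigma^2/t_0^2+\varepsilon^2t/t_0 .$$

Finally, (10) gives $F(h_t)-R(0)\le\theta\,\mathcal E(t)$. ∎

Since $R(h^*)=R(0)-\frac12\|h^*\|^2$, it remains to find one early time at which $\|k\|$ is almost at least $\|h^*\|$.

### B.3 Proof of Theorem 1

Here $C$ depends only on $\nu,\lambda_0,\kappa,L$. Since $N\ge(2\pi eL^2)^{-1}$, we have $K\le C$. Put $\eta=(\lambda\sigma^2)^{1/25}$. If $\eta>1/2$, the theorem follows from $F(h_t)\le R(0)$. So assume $\eta\le1/2$. We prove the following more general bound.

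*Every $\varepsilon$-flow with $\varepsilon\le\eta^3$ satisfies*

$$F(h_t)\le R(h^*)+\tfrac12e^{-t}\|h^*\|^2+C\eta\qquad\text{whenever }t\le T\text{ and }\varepsilon^2t\le\eta^5. \tag{12}$$

Set $t_0=\eta^4$. Since $\sigma\le C\eta^{25/2}$, Lemma 3 reduces (12) to

$$\|k_{t_0}\|^2\ge\|h^*\|^2-C\eta. \tag{13}$$

**Step 1: reduction to a bound on the force.** Variation of constants gives $h_{t_0}=\theta_0m-\int_0^{t_0}e^{t-t_0}\Phi_t\,dt$. Since $\langle m,h^*\rangle=\|h^*\|^2$,

$$\|k_{t_0}\|^2\ge2\langle k_{t_0},h^*\rangle-\|h^*\|^2\ge\|h^*\|^2-\frac4{t_0}\int_0^{t_0}|\langle h^*,\Phi_t\rangle|\,dt. \tag{14}$$

We use two integral bounds, valid for $t\le1$:

$$\int_0^t\|\Phi\|^2\le Ct,\qquad\int_0^t(B+j)\le Ct. \tag{15}$$

The first follows from $\Phi=m-h-v$ and Lemma 2(a,b). For the second, use $dt\le e^\tau d\tau$ and sum Lemma 2(c) over unit intervals. This gives the bound $2K(e^t-1)$.

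By the first bound, the times in $[0,\eta^5]$ contribute at most $C\eta^5$ to the integral in (14). Now fix $t\in[\eta^5,\eta^4]$. Then $\sigma/\theta\le C\eta^4$, and Lemma 2(b) gives $R_F(h_t)\le C\eta^4$.

**Step 2: the score is not concentrated.** By (9), $E\int\rho(s\mid Z)^2ds=E[\mu_Z(m)/b]\le LB$. Thus, for every interval $I$,

$$P(k\in I)\le\sqrt{LB|I|}. \tag{16}$$

**Step 3: the conditional rank is close to a function of the score.** For $w\in(0,1)$, choose $s_w$ with $P(k\le s_w)=w$. Given $Z$, both $W$ and $k$ are nondecreasing in $m$. So the events $\{W\le w\}$ and $\{k\le s_w\}$ are conditionally nested. Their symmetric difference therefore has probability

$$E|P(k\le s_w\mid Z)-w|\le\kappa\,E|P(k\le s_w\mid A)-w|.$$

Compare $k$ with $k+\sigma G/\theta$. Part 4 of Proposition 1 and (16) bound the right side by

$$\kappa\big\{\sqrt{8R_F(h_t)}+2P(|k-s_w|\le\sigma|G|/\theta)\big\}\le C\eta^2(1+\sqrt B).$$

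Let $\xi_w(s)=\min\{1,(s-s_w)_+/\eta^4\}$. Applying (16) once more, we obtain

$$\|1\{W>w\}-\xi_w(k)\|\le C\eta(1+B)^{1/4}.$$

**Step 4: the force is almost orthogonal to $h^*$.** Since $\sigma\sqrt\lambda=\eta^{25/2}$ and $\theta\ge\eta^5/2$, Lemma 2(e) gives $|\langle\xi_w(k),\Phi\rangle|\le\varepsilon+C\eta\sqrt j$. Combined with Step 3, this yields

$$|\langle1\{W>w\},\Phi\rangle|\le C\eta(1+\|\Phi\|^2+B+j).$$

Lemma 2(e) also gives $|\langle1,\Phi\rangle|\le\varepsilon$. Now

$$h^*=\bar Q(0+)+\int1\{W>w\}\,d\bar Q(w),\qquad|\bar Q|\le1 .$$

Hence $|\langle h^*,\Phi\rangle|\le C\eta(1+\|\Phi\|^2+B+j)$. By (15), the integral in (14) is at most $C\eta t_0$. This proves (13) and (12). Theorem 1 is the case $\varepsilon=0$. ∎

### B.4 Proof of Theorem 2

Take any sequence with $\lambda_n\ge\lambda_0$ and $\varsigma_n:=\sigma_n\sqrt{\lambda_n}\to0$. We will find, along a subsequence, times $t_n\in[\varsigma_n^{1/2},\varsigma_n^{1/4}]$ at which the rescaled scores $k_n$ satisfy

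$$\liminf\|k_n\|^2\ge\|h^*\|^2 .$$

This is enough. Lemma 3 with $t_0=t_n$ then has an error tending to zero uniformly in $t$, and the original sequence was arbitrary.

**Step 1: choosing the time.** Let $I_n$ be the $\tau$-interval corresponding to $[\varsigma_n^{1/2},\varsigma_n^{1/4}]$. Its length tends to infinity. The definition of $\mathcal E$, together with (10) and Lemma 2(a,b), gives $|\mathcal E|\le\frac12\|m\|^2$. Lemma 2(d) then shows that $\int_{I_n}\|\partial_\tau k\|^2d\tau$ is bounded.

By Lemma 2(c), the average over $I_n$ of

$$B+j+|I_n|^{1/2}\|\partial_\tau k\|^2$$

is at most $1+o(1)$. We can therefore choose $t_n$ such that

$$\limsup B_n\le1,\qquad\sup_nj_n<\infty,\qquad\|\partial_\tau k_n\|\to0 .$$

**Step 2: the limit is fair and calibrated.** At these times, Lemma 2(b) gives $R_F\to0$, and $\sigma_n/\theta_n\to0$. Apply (6) to $s\mapsto\xi(s/\theta_n)$. Lemma 1 then provides a limit $S\perp Z$ of the $k_n$.

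For bounded Lipschitz $\xi$, Lemma 2(e) gives

$$|\langle\xi(k_n),m-k_n\rangle|\le\|\xi\|_\infty\|\partial_\tau k_n\|+O(\varsigma_n^{1/4})\longrightarrow0 .$$

The $k_n$ are uniformly integrable, so $E[\xi(S)(m-S)]=0$. Hence $E[m\mid S]=S$.

The conditional entropies of the $k_n$ are bounded below by Lemma 2(c), and their second moments are bounded. The laws of $(k_n,Z)$ therefore have bounded relative entropy with respect to $N(0,1)\otimes P_Z$. By the de la Vallée-Poussin and Dunford–Pettis theorems, a subsequence of the densities $\rho_n(s\mid z)$ converges weakly in $L^1(ds\otimes P_Z)$. The limit is the conditional density of $S$ given $Z$. It is thus a density $\bar\rho(s)$ that does not depend on $z$.

**Step 3: a convex functional.** A density $\mu$ that is positive and continuous on an open interval carrying all its mass is log-concave exactly when $\mu\circ Q$ is concave, where $Q$ is its quantile function (Bobkov, 1996). Indeed, $(\log\mu)'\circ Q=(\mu\circ Q)'$. Thus $\iota_z=\mu_z\circ Q_z$ is concave and positive on $(0,1)$. Extend it continuously to $[0,1]$.

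For a conditional density $\rho$ with conditional distribution function $\Psi$, define

$$\mathcal G(\rho)=E\int\frac{\rho(s\mid Z)^2}{\iota_Z(\Psi(s\mid Z))}\,ds .$$

We interpret the integrand through the identity $x^2/\iota_z(w)=\sup_{c\ge0}\{2cx-c^2\iota_z(w)\}$. It is convex and lower semicontinuous in $(x,w)$. Hence $\mathcal G$ is convex. By Fatou's lemma it is lower semicontinuous in $L^1$, and by Mazur's lemma it is weakly lower semicontinuous.

By (9), $\mathcal G(\rho_n)=B_n$. Therefore $\mathcal G(\bar\rho)\le1$.

Tonelli's theorem gives $\bar Q'=E[1/\iota_Z]$. This function is convex and locally integrable, hence finite on $(0,1)$. Let $U$ be the rank of $S$, which is uniform and independent of $Z$. The bound $\mathcal G(\bar\rho)\le1$ reads

$$E[\bar\rho(S)\bar Q'(U)]\le1. \tag{17}$$

By Cauchy–Schwarz,

$$1/\bar Q'(w)=\inf\{E[g(Z)^2\iota_Z(w)]:Eg(Z)=1\}.$$

This is an infimum of concave functions, so $h^*$ has a log-concave density $\mu^*$. In particular, $\operatorname{Ent}(h^*)=E\log\bar Q'(U)$ is finite. Jensen's inequality applied to (17) yields

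$$\operatorname{Ent}(S)\ge\operatorname{Ent}(h^*). \tag{18}$$

**Step 4: identifying the law of the limit.** Given $Z$, the event $\{W\le w\}$ minimizes the integral of $m$ among events of probability $w$. By calibration,

$$\int_0^wQ_S=E[m\,1\{U\le w\}]\ge E[m\,1\{W\le w\}]=\int_0^w\bar Q ,$$

with equality at $w=1$. These inequalities are equivalent to $E\phi(S)\le E\phi(h^*)$ for all convex $\phi$ (Shaked and Shanthikumar, 2007, Theorem 3.A.5). The lower semicontinuous version of $-\log\mu^*$ is an increasing limit of Lipschitz convex functions. Therefore, by (18),

$$\operatorname{KL}(\bar\rho\,\|\,\mu^*)=-\operatorname{Ent}(S)-E\log\mu^*(S)\le-\operatorname{Ent}(S)+\operatorname{Ent}(h^*)\le0 .$$

So $S$ has the law of $h^*$, and Lemma 1 gives $\liminf\|k_n\|^2\ge\|h^*\|^2$. ∎

### B.5 Proof of Corollary 1

The two bounds follow from $R_F\ge0$ and $R\ge R(m)$.

For the convergence claim, let $f_n$ be the trained scores along any sequence as in the statement. Then $R_F(f_n)\to0$, $\sigma_n\to0$ and $\limsup\|f_n-m\|\le\|h^*-m\|$. By (6) and Lemma 1, every subsequence has a further limit $S\perp Z$ with $E(S-m)^2\le\|h^*-m\|^2$. By (7) and its equality case, $S=h^*$.

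Lemma 1 then gives $\|\arctan f_n-\arctan h^*\|\to0$, so $f_n\to h^*$ in probability. Together with the bound on $\|f_n-m\|$, this implies convergence in $L^2$. ∎

### B.6 Proof of Theorem 3

The idea is to compare the iterates with the solution of (8) driven by the same critics. Monotonicity in $y$ avoids exponential amplification of errors.

Put $\gamma=M^{-32}$ and $T=1/\eta$. By (3), we may choose the constant in $M$ so large that, for every critic,

$$M\ge\max\{2,\ T,\ \lambda/\sigma^2,\ \|u_D'\|_\infty,\ 1+\lambda\|u_D'\|_\infty,\ 1+\lambda\|u_D''\|_\infty\}.$$

Below, $C_1$ denotes constants that do not depend on this choice. If necessary, continue the run until time $T$.

Induction gives $\|\hat h_i\|\le2M$ and $\|g_i\|\le4M$. Let $\hat h(t)$ interpolate the iterates linearly, and let $D_t=D_{\lfloor t/\alpha\rfloor}$. Then

$$\partial_t\hat h=m-\hat h-\lambda u_t'(\hat h,Z)+r_t,\qquad\|r_t\|\le\delta+4M^2\alpha\le5M^2\gamma .$$

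Let $\Gamma=|\hat h_0|+\int_0^T|r_t|\,dt$, so that $\|\Gamma\|\le6M^3\gamma$. Put

$$x_t=\hat h(t)-\hat h_0-\int_0^tr_s\,ds .$$

Pointwise, $x_t$ solves (8) with $y=m$, up to an additive error of at most $M\Gamma$. Also $|x_t|\le M+\Gamma$. Let $h_t=H_t(m,Z)$ be the exact solution of (8), so that $|h_t|\le M$.

Set $\zeta=\sqrt\gamma$. On the event $\{M\Gamma\le\zeta\}$, the comparison principle for scalar differential equations places both $x_t$ and $h_t$ between $H_t(m-\zeta,Z)$ and $H_t(m+\zeta,Z)$. For $|y|\le2$ we have $|H_t(y,z)|\le2M$. Since $H_t$ is increasing and $\mu_Z\le L$,

$$E[H_t(m+\zeta,Z)-H_t(m-\zeta,Z)]\le L\,E\int_{-1}^1\{H_t(y+\zeta,Z)-H_t(y-\zeta,Z)\}\,dy\le8LM\zeta .$$

This event therefore contributes at most $32LM^2\zeta$ to $\|x_t-h_t\|^2$. On its complement, $|x_t-h_t|\le2M+\Gamma\le3M^2\Gamma/\zeta$. Altogether,

$$\|\hat h(t)-h_t\|\le C_1M\gamma^{1/4}+18M^5\gamma^{1/2}+6M^3\gamma\le C_1M^{-7}.$$

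A bound of the same form holds for $\|\hat h_{\lfloor t/\alpha\rfloor}-h_t\|$.

Both $R_F$ and $R_F(\cdot\,;D)$ are $M$-Lipschitz. Hence $R_F(h_t)-R_F(h_t;D_t)\le C_1M^{-6}$. By (3), $(h_t)$ is an $\varepsilon$-flow with $\varepsilon\le C_1M^{-2}$. Since $M=C\lambda^2\eta^{-26}$, this is at most $\eta^3$ when $C$ is large. Then $\varepsilon^2t\le\eta^5$ for all $t\le T$, so (12) applies.

Finally, $F$ is $3M$-Lipschitz on the ball of radius $2M$. Thus $|F(\hat h_n)-F(h_{n\alpha})|\le C_1M^{-6}\le\eta$, which proves the theorem. ∎

## C DETAILS OF SECTION 5

### C.1 Proof of Proposition 4

Suppose $|h-m|\le1/20$ almost surely, so that $Ah\in[0.4,0.6]$. Comparing Gaussian densities gives

$$p(s,-1)/p(s,1)\le e^{-0.08/\sigma^2}\qquad\text{for }s\ge0.2 .$$

Here $q=\{p(\cdot,1)+p(\cdot,-1)\}/2$. For small $\sigma$ and $s\ge0.2$, it follows that $D_h(s,1)=2/3+O(e^{-0.08/\sigma^2})$ and $D_h(s,-1)=\nu$.

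Given $X$ with $A=1$, the event $h+\sigma G<0.2$ has probability at most $e^{-0.02/\sigma^2}$. The case $A=-1$ is symmetric. Using (2), $EG=0$ and Cauchy–Schwarz, we obtain

$$\|\nabla R_F(h)\|_\infty\le C\sigma^{-1}e^{-0.01/\sigma^2}.$$

For small $\sigma$, this is at most $1/(40\lambda)$.

The flow started at $m$ satisfies

$$h_t-m=-\lambda\int_0^te^{s-t}\,\nabla R_F(h_s)\,ds .$$

By (3), it is continuous in the supremum norm. As long as $\|h_t-m\|_\infty\le1/20$, this formula gives $\|h_t-m\|_\infty\le1/40$. So the flow never leaves that neighborhood.

Uniformly over the neighborhood, $\iint|p-q|\to1$ as $\sigma\to0$. Part 4 of Proposition 1 gives $R_F(h_t)\ge1/9$ for all $t$, once $\sigma$ is small. ∎
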